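# Sensitive firing order and the speed of synchronization in random networks of pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near synchrony, inhibitory pulse-coupled oscillators obey a first order map that switches between linear operators according to the order in which pulses arrive. We analyze this map on random networks of in-degree $k$, for Gaussian perturbations, taking the limit of infinite size first. For a given diagonal element of the operators, no oscillator model synchronizes faster than integrate-and-fire. We then treat order-dependent models in three regimes: any fixed coupling at large $k$, weak coupling at every $k\ge2$, and, for power-law models, strong coupling at every $k\ge2$. In each regime synchronization is strictly slower, and two perturbations with any correlation below one end up with uncorrelated firing orders. For integrate-and-fire units, this correlation is conserved. In the first two regimes exponentially small differences suffice to scramble the order, and the network synchronizes strictly faster than it would under one fixed stability operator.

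---

Once a collective state is known to be stable, one wants to know how it is approached. In a smooth system a single matrix gives the answer. Its leading eigenvalues set the speed, and its eigenvectors set the pattern of the decaying perturbation. Networks that communicate by pulses need not behave in this way, because the effect of a pulse depends on which pulses came before it.

Timme, Wolf, and Geisel [1] showed that perturbations of synchronous Mirollo–Strogatz oscillators [2] with delayed inhibition are governed by many linear operators, selected by the firing order. They proved stability, and asymptotic stability on strongly connected networks followed [3]. The operators coincide for leaky integrate-and-fire (IF) units [4]. For that case, random matrix theory predicts the speed of synchronization and a limit to it at strong coupling [1,4,5]. Later work on speed retains this restriction [6], and Ref. [5] remarks that other models give qualitatively similar results.

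In this Letter, we ask whether the firing order of a synchronizing network is reproducible. Do two nearly identical perturbations lead to nearly the same sequence of spikes? The question is tied to speed. We show that on random networks every model contains the IF dynamics as an independent summand, which makes IF the fastest model.

We then show, in the regimes listed in the abstract, that the remaining summand dominates exponentially and scrambles the firing order. Strong coupling is treated by a strict inequality for Fisher information. Weak coupling and large in-degree are treated by a Gaussian closure whose relative error is uniform in time. All time limits are taken at fixed, finite $k$.

We consider the model of Ref. [1]. Each of $N$ phases grows at unit speed and is reset from $1$ to $0$, at which moment a pulse is sent. After a delay $\tau$, the pulse moves the phase $\phi$ of each receiver to $U^{-1}(U(\phi)+\varepsilon/k)$. Here $\varepsilon<0$, and we assume $U\in C^3$, $U'>0$ and $U''<0$. As in Ref. [5], every oscillator $i$ independently draws a uniformly random set $\mathrm{Pre}(i)$ of $k\ge2$ presynaptic oscillators. The first order map [1] for the perturbation after $n$ periods is

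$$\delta_i(n+1)=A_0\,\delta_i(n)+B\,L\big(\delta_j(n):j\in\mathrm{Pre}(i)\big),\qquad L(x)=\sum_{j=1}^k w_jx_{(j)},\tag{1}$$

where $B=1-A_0$ and $x_{(1)}\ge\dots\ge x_{(k)}$ are the ordered inputs. With $f=U'\circ U^{-1}$ and $V_0=U(\tau)$,

$$A_0=\frac{f(V_0)}{f(V_0+\varepsilon)},\qquad w_j=g\Big(\frac jk\Big)-g\Big(\frac{j-1}k\Big),\qquad g(s)=\frac{f(V_0+s\varepsilon)-f(V_0)}{f(V_0+\varepsilon)-f(V_0)}.$$

Thus $0<A_0<1$, $w_j>0$ and $\sum_jw_j=1$. The dependence on rank order is measured by

$$\nu=k^2\max_j|w_{j+1}-w_j|\le\max|g''|.$$

For IF units $f$ is affine and $\nu=0$.

Let the $\delta_i(0)$ be independent standard Gaussians; the amplitude scales out of (1). We compare them with a second perturbation $\delta_i'(0)=\theta\delta_i(0)+\sqrt{1-\theta^2}\,\tilde\delta_i$ on the same network. Here $0\le\theta\le1$, and the $\tilde\delta_i$ are further independent standard Gaussians.

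The limit $N\to\infty$ is described by a rooted tree in which every vertex $z$ has children $z1,\dots,zk$. Place independent standard Gaussians $\xi_z$ on the vertices and set

$$X_0(z)=\xi_z,\qquad X_{n+1}(z)=A_0X_n(z)+B\,L\big(X_n(z1),\dots,X_n(zk)\big).\tag{2}$$

Write $X_n$ and $L_n$ for the values of $X_n(z)$ and of the $L$ term at the root. A prime on a random variable denotes evaluation at $\xi'=\theta\xi+\sqrt{1-\theta^2}\,\tilde\xi$.

For fixed $n$, the depth-$n$ input neighborhoods of finitely many oscillators are disjoint trees with probability tending to one. Moreover, $|\delta_i(n)|$ is bounded by a maximum of at most $k^{n+1}$ absolute values of Gaussians. Hence the empirical law of $(\delta_i(n),\delta_i'(n))$ converges in probability, with its moments, to the law of $(X_n,X_n')$. The distribution function $F_n$ of $X_n$ is continuous, as shown below. The spread of the perturbation and Spearman's rank correlation of the two firing orders therefore converge to

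$$s_n=(\operatorname{Var}X_n)^{1/2},\qquad R_n(\theta)=12\operatorname{Cov}\big(F_n(X_n),F_n(X_n')\big).$$

We measure speed in units of $r=B/\sqrt k$, the large-$N$ radius of the eigenvalue disk of Refs. [1,5], by writing

$$\liminf_{n\to\infty}s_n^{1/n}=A_0+\kappa_-r,\qquad\limsup_{n\to\infty}s_n^{1/n}=A_0+\kappa_+r.$$

Two standard Gaussian facts are used throughout. For Lipschitz $F$ and $G$,

$$\frac{d}{d\theta}\operatorname{Cov}\big(F(\xi),G(\xi')\big)=\mathbb E\big[\nabla F(\xi)\cdot\nabla G(\xi')\big].\tag{3}$$

For $F=G$, the covariance is a power series in $\theta$ with nonnegative coefficients.

In particular, take $k$ independent standard Gaussian pairs $(Z_l,Z_l')$ of correlation $c$ and define

$$\Psi(c)=k\operatorname{Cov}\big(L(Z),L(Z')\big)=c+\sum_{m\ge2}a_mc^m,\qquad a=2\int_0^1\Psi(c)\,dc-1.$$

Put $u_l=kw_j-1$ when input $l$ has rank $j$. Then $\sum_lu_l=0$ and $|u_l|\le\nu$, and changing the rank by one changes $u_l$ by at most $\nu/k$. By (3),

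$$\Psi'(c)=1+\mathbb E[u_1u_1'],\qquad\Psi'(1)=k\sum_jw_j^2\le1+\nu^2.\tag{4}$$

This confirms that the linear coefficient of $\Psi$ is one. We have $a>0$ exactly when $L$ is nonlinear, that is, when $\nu>0$.

Our results are as follows. The constants $C,\Lambda>0$ do not depend on $n$ or on $\theta\in[0,1)$.

**(I)** *For all parameters, $\kappa_-\ge1$. If $\nu=0$, then $\kappa_\pm=1$ and $R_n(\theta)=R_0(\theta)$ for all $n$.*

**(II)** *Let $\nu>0$. There is $\eta>0$, depending only on $k$ and on positive lower bounds for $\nu$ and $\min_jw_j$, such that $A_0<\eta r$ implies*

$$\kappa_->1,\qquad0\le R_n(\theta)\le\frac{12}{1-\theta}\,e^{-\Lambda(1-\theta)n}.\tag{5}$$

**(III)** *For every $M\ge1$ and $\sigma\in(0,1)$ there is $c_0>0$ such that the conditions*

$$0<\nu\le M,\qquad a\ge\nu^2/M,\qquad A_0\ge1/M,\qquad\nu/\sqrt k\le c_0\tag{6}$$

*imply*

$$1+(1-\sigma)a\le\kappa_-^2\le\kappa_+^2\le\Psi(1)+\sigma a<\Psi'(1),\tag{7}$$

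$$0\le R_n(\theta)\le\frac{C}{1-\theta}\,e^{-\Lambda n}.\tag{8}$$

These hypotheses cover the three regimes announced above.

- *Strong coupling, every $k$.* Let $f(V)\propto(I-V)^p$ with $I>1$, $p>0$ and $p\ne1$. As $\varepsilon\to-\infty$, we have $A_0\to0$ and $g(s)\to s^p$, so (II) applies.
- *Weak coupling, every $k$.* At fixed $k$, $a$ is a positive definite quadratic form in the numbers $kw_j-1$, so $a/\nu^2$ is bounded below. If $f''(V_0)\ne0$, then $0<\nu\to0$ and $A_0\to1$ as $\varepsilon\to0$. Hence (III) applies.
- *Any fixed coupling, large $k$.* Let $f$ be non-affine on $[V_0+\varepsilon,V_0]$. Then $\nu$ stays bounded, and the law of large numbers for ranks gives $\Psi'(c)\to\mathbb E[g'(\Phi(Z_1))g'(\Phi(Z_1'))]$, where $\Phi$ is the normal distribution function. The limit exceeds one for $c>0$. So $a$ has a positive limit, and (III) applies.

**To prove (I)**, add a constant $t_d$ to all $\xi_z$ at depth $d$, for every $d$. Siblings are shifted equally, so no rank changes. By induction, $X_n$ changes by $\sum_d\binom ndA_0^{n-d}B^dt_d$, whatever the weights are. Let $\bar\xi_d$ be the average of $\xi$ at depth $d$, and set

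$$\bar X_n=\sum_d\binom ndA_0^{n-d}B^d\,\bar\xi_d.$$

This is the solution of (2) for $\nu=0$. The difference $X_n-\bar X_n$ is invariant under the shifts. It therefore depends only on the deviations of $\xi$ from its level averages, and is independent of the Gaussian $\bar X_n$. Consequently $X_n$ has a density, ties have probability zero, and

$$s_n^2\ge\bar s_n^2:=\sum_d\binom nd^2A_0^{2(n-d)}r^{2d},\qquad\frac{(A_0+r)^{2n}}{n+1}\le\bar s_n^2\le(A_0+r)^{2n}.\tag{9}$$

For $\nu=0$ the pair $(X_n,X_n')$ is Gaussian with correlation $\theta$ at all times. This proves (I).

The shift identity and the symmetry within each level also give

$$\sum_z(\mathbb E\,\partial_zX_n)^2=\bar s_n^2.\tag{10}$$

For comparison, suppose that one stability operator, chosen independently of the perturbation, were applied in every period. The variance would be the sum in (9) with $r^2$ replaced by $B^2\sum_jw_j^2$, giving $\kappa_\pm^2=\Psi'(1)$. Thus (7) places the true speed strictly between that of IF units and that of a fixed operator.

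**To prove (II)**, we show that every application of $L$ loses a fixed fraction of Fisher information. Let $Y$ be a real random variable and $O$ some side information. A *score* of $Y$ given $O$ is a square-integrable function $S$ of $(Y,O)$ such that

$$\mathbb E\,\partial_y\varphi(Y,O)=\mathbb E[S\varphi(Y,O)]\tag{11}$$

for all bounded measurable $\varphi$ that are $C^1$ in $y$ with bounded derivative. Write $J(Y|O)=\mathbb ES^2$. Equation (11) implies that $\mathbb ES=0$ and that $Y$ has the density $y\mapsto\mathbb E[S\,1_{Y>y}]$. This density is continuous and at most $\sqrt{J(Y|O)}$.

Take $k$ independent copies $(Y_i,O_i,S_i)$ and write $\mathbf O=(O_1,\dots,O_k)$. We claim that, whatever the law of $(Y,O)$,

$$J\big(L(Y_1,\dots,Y_k)\,\big|\,\mathbf O\big)\le\frac{k}{(1+\eta)^2}\,J(Y|O),\tag{12}$$

with $\eta$ as in (II). Without $\eta$, this is the usual projection argument for Fisher information, as in Ref. [7].

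By scaling, assume $J(Y|O)=1$, and put $\Sigma=\sum_iS_i$. The function $L$ and its mollifications commute with common shifts of all inputs. Summing (11) over $i$ therefore shows that $\hat S=\mathbb E[\Sigma\,|\,L,\mathbf O]$ is a score of $L$. We need a lower bound on

$$\Delta^2:=\mathbb E(\Sigma-\hat S)^2=k-J(L|\mathbf O).$$

Fix a smooth partition of unity $\pi_1,\dots,\pi_9$ on $[0,1]$ with integrals $m_l>0$, such that the support of $\pi_l$ lies strictly to the right of that of $\pi_{l'}$ whenever $l'\ge l+2$. Let $F$ be the distribution function of $Y$ and define

$$\chi_l=\pi_l\circ F,\qquad\zeta_l=\chi_l(Y)S-\frac{d\chi_l}{dy}(Y),\qquad t_l=\mathbb E[\zeta_lS]/m_l.$$

Then $\mathbb E\chi_l(Y)=m_l$ and $\mathbb E\zeta_l=0$. The norms $\|\zeta_l\|_2$ are bounded by an absolute constant, since the density of $Y$ is at most one. Also $\sum_l\zeta_l=S$, so

$$\sum_lm_lt_l=1.\tag{13}$$

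Assign labels $l_1,\dots,l_k$ to the inputs, such that $l_1$ and $l_2$ differ by at least two from each other and from all the other labels. On the support of $\chi=\prod_i\chi_{l_i}(Y_i)$, inputs $1$ and $2$ have fixed ranks $j_1$ and $j_2$. Set

$$\Xi=w_{j_2}(\chi S_1-\partial_1\chi)-w_{j_1}(\chi S_2-\partial_2\chi).$$

Applying (11) in $Y_1$ and in $Y_2$ gives, for every test function,

$$\mathbb E[\Xi\,\varphi(L,\mathbf O)]=\mathbb E\big[\chi\,\partial_y\varphi\cdot(w_{j_2}w_{j_1}-w_{j_1}w_{j_2})\big]=0.$$

Hence $\mathbb E[\Xi\hat S]=0$. On the other hand, independence and $\mathbb E\zeta_l=0$ give

$$\mathbb E[\Xi\Sigma]=(w_{j_2}t_{l_1}-w_{j_1}t_{l_2})\prod_im_{l_i}.$$

By Cauchy–Schwarz, with a constant depending only on $k$,

$$|w_{j_2}t_{l_1}-w_{j_1}t_{l_2}|\le C_k\Delta.\tag{14}$$

Choose $j$ with $|w_j-w_{j+1}|=\nu/k^2$. Give $j-1$ of the inputs $3,\dots,k$ the label $1$, and the rest of them the label $9$. For $(l_1,l_2)=(3,5),(3,7),(5,7)$, inequality (14) says that consecutive members of

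$$w_jt_5,\quad w_{j+1}t_3,\quad w_jt_7,\quad w_{j+1}t_5$$

differ by at most $C_k\Delta$. Thus $|t_5|\le3C_kk^2\Delta/\nu$.

Next pair label $5$ with each of $1,2,3,7,8,9$, giving the remaining inputs the extreme label on the opposite side. Finally pair $4$ with $7$ and $6$ with $3$, giving the remaining inputs the label $1$. Then (14) yields $|t_l|\le C'\Delta$ for all $l$, where $C'$ depends only on $k$ and the lower bounds for $\nu$ and $\min_jw_j$. By (13), $\Delta\ge1/C'$, which proves (12).

Now take as side information for $X_n$ all $\xi_z$ at depths less than $n$, and call the Fisher information $J_n$. Then $J_0=1$. In $X_{n+1}=A_0X_n+BL_n$, the first term is a function of the side information for $X_{n+1}$. That information consists of the side information for the children and the independent root variable. So (12) gives $J_{n+1}\le J_n/((1+\eta)r)^2$, and

$$\sup_x\frac{dF_n}{dx}\le\big((1+\eta)r\big)^{-n}.\tag{15}$$

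Hence $s_n\ge((1+\eta)r)^n/\sqrt{12}$, and $\kappa_->1$ if $A_0<\eta r$.

The loss of order follows by the principle of Benjamini, Kalai, and Schramm [8], whose Gaussian form is due to Keller, Mossel, and Sen [9]. We give the short argument needed here. The rank variable $Q=F_n(X_n)$ is nondecreasing in each $\xi_z$ and has variance $1/12$. Let $P_t$ average a function over a $t$-correlated copy of $\xi$. By (3),

$$\psi(\theta):=\frac1{12}\frac{dR_n}{d\theta}=\sum_z\|P_{\sqrt\theta}\,\partial_zQ\|_2^2.$$

This function is nondecreasing, so $R_n(\theta)\le12\psi(\theta)$ and $\psi(t)\le1/(12(1-t))$. By (9), (10) and (15),

$$\psi(0)\le\Big(\frac{A_0+r}{(1+\eta)r}\Big)^{2n}=:e^{-4\Lambda n}.$$

Nelson's inequality [10] states that $\|P_{\sqrt t}G\|_2\le\|G\|_{1+t}$. The right side is at most $\|G\|_1^\alpha\|G\|_2^{1-\alpha}$, with $\alpha=(1-t)/(1+t)$. Apply this to $G=P_{\sqrt t}\,\partial_zQ\ge0$, square, and sum over $z$ with Hölder's inequality. The result is

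$$\psi(t^2)\le\psi(0)^\alpha\psi(t)^{1-\alpha}.$$

For $t=\sqrt\theta$ we have $\alpha\ge(1-\theta)/4$ and $\psi(t)\le1/(1-\theta)$. This proves (5).

**To prove (III)**, we first derive a closed equation for the covariances. Below, $o(\cdot)$ refers to $\nu/\sqrt k\to0$ with $\nu\le M$, uniformly in the time indices, $\theta$, $A_0$ and the weights. Define

$$\Gamma_{mn}^\theta=\nabla X_m(\xi)\cdot\nabla X_n(\xi')>0,\qquad\gamma_{mn}^\theta=\mathbb E\,\Gamma_{mn}^\theta,\qquad c_{mn}^\theta=\frac{\operatorname{Cov}(X_m,X_n')}{s_ms_n}.$$

By (3), $\gamma_{mn}^\theta=s_ms_n\,dc_{mn}^\theta/d\theta$. The chain rule in (2) gives

$$\Gamma_{mn}=A_0^{m+n}+r^2\sum_{i<m,\,j<n}A_0^{m+n-2-i-j}\,\Theta_{ij},\qquad\Theta_{ij}=\frac1k\sum_{l=1}^k(1+u_l)(1+u_l')\,\Gamma_{ij}(l).\tag{16}$$

Here $\Gamma_{ij}(l)$ belongs to child $l$. The factor $u_l$ refers to its rank at time $i$ in the first copy, and $u_l'$ to its rank at time $j$ in the second.

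We claim that, with $\omega=20\nu^2/\sqrt k$ and some $h=o(\nu^2)$,

$$\operatorname{sd}(\Gamma_{ij}^\theta)\le\omega\,\gamma_{ij}^\theta,\tag{17}$$

$$|v_{ij}^\theta-\Psi'(c_{ij}^\theta)|\le h,\qquad\text{where }v_{ij}^\theta:=\mathbb E\Theta_{ij}/\gamma_{ij}^\theta,\tag{18}$$

for all $i,j,\theta$. Here sd denotes the standard deviation. Since $\Gamma_{00}=1$, we may assume inductively that (17) holds for all $i,j\le n$ and all $\theta$.

Concentration of gradient overlaps implies approximate normality, an idea from Refs. [11,12]. Let $(Y,Y')$ be the standardized pair $(X_i,X_j')$, and regard $F=xY+yY'$ as a function of $(\xi,\tilde\xi)$. By (3),

$$\mathbb E[Fe^{\mathrm itF}]=\mathrm it\int_0^1\mathbb E\big[e^{\mathrm itF}\,\nabla F\cdot\nabla F^{(\lambda)}\big]\,d\lambda,$$

where the second gradient is evaluated at a $\lambda$-correlated copy. The scalar product has four terms. Two are distributed as $x^2\Gamma_{ii}^\lambda/s_i^2$ and $y^2\Gamma_{jj}^\lambda/s_j^2$, and two as $xy\,\theta\,\Gamma_{ij}^{\lambda\theta}/(s_is_j)$. By (17), replacing them by their means changes the integral by at most $2\omega(x^2+y^2)$. Solving the resulting differential inequality for $\mathbb Ee^{\mathrm itF}$ gives

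$$\big|\mathbb Ee^{\mathrm iF}-e^{-\operatorname{Var}F/2}\big|\le\omega(x^2+y^2).$$

By Lévy's continuity theorem and compactness of the range of $c_{ij}^\theta$, the pair $(Y,Y')$ can be coupled to a standard Gaussian pair of the same correlation, with a difference that is $o(1)$ in probability.

Use this coupling independently for the $k$ children. Two given children change their relative order with probability $o(1)$. Each rank therefore changes by $o(k)$ in the mean, and each $u_l$ by $o(\nu)$. By (4),

$$1+\mathbb E[u_1u_1']=\Psi'(c_{ij}^\theta)+o(\nu^2).$$

Write $\Gamma_{ij}(l)=\gamma_{ij}(1+e_l)$, where the $e_l$ are independent and centered with $\|e_l\|_2\le\omega$. Because $\sum_lu_l=\sum_lu_l'=0$,

$$\frac{\Theta_{ij}}{\gamma_{ij}}=1+\frac1k\sum_lu_lu_l'+\frac1k\sum_le_l+\frac1k\sum_l(u_l+u_l'+u_lu_l')e_l.\tag{19}$$

Put $\mu=2\nu+\nu^2$. The mean of the last term is at most $\mu\omega=o(\nu^2)$ in modulus. This proves (18) for $i,j\le n$.

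For the fluctuations we use the Efron–Stein inequality [13]. It bounds a variance by half the sum of the mean square changes caused by resampling one independent input. Resampling the subtree of one child moves every other rank by at most one. The first average in (19) then changes by at most $4\nu^2/k$, and the last by at most $4\mu\omega/k$ in $L^2$. Therefore

$$\frac{\operatorname{sd}(\Theta_{ij})}{\gamma_{ij}}\le\frac{3\nu^2+\omega+3\mu\omega}{\sqrt k}\le\Big(\frac3{20}+\frac1{\sqrt2}+o(1)\Big)\omega\le(1-h)\omega.$$

Since $v_{ij}\ge1-h$, we obtain $\operatorname{sd}(\Theta_{ij})\le\omega\,\mathbb E\Theta_{ij}$. This bound survives the positive combination (16). Hence (17) holds up to $n+1$, and the induction is complete.

By (3), $\mathbb E\Theta_{ij}$ is the $\theta$-derivative of $K_{ij}^\theta:=k\operatorname{Cov}(L_i,L_j')$. Integrating (18) gives the closure

$$\big|K_{ij}^\theta-s_is_j\Psi(c_{ij}^\theta)\big|\le h\,s_is_j\,c_{ij}^\theta.\tag{20}$$

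So far only the conditions on $\nu$ and $\nu/\sqrt k$ have been used. The triangle inequality in (2) now gives

$$s_{n+1}\le\Big(A_0+r\sqrt{\Psi(1)+h}\Big)s_n.\tag{21}$$

Under (6), $h=o(a)$. Moreover, $\Psi'(1)-\Psi(1)=\sum(m-1)a_m\ge\sum2a_m/(m+1)=a$. This proves the upper bounds in (7).

For the lower bound, we average the closure over time and use the convexity of $\Psi$. Put

$$h_1=M^2\nu^4/k=o(a),\qquad\kappa^2=1+a-h-h_1,\qquad\varrho=A_0+\kappa r,$$

and $y_n=\varrho^{-n}(X_n-\mathbb EX_n)$. Suppose that $\|y_m\|_2\to0$ along a subsequence. For $m$ in this subsequence, replace $y_n$ by zero outside $0\le n\le m$, and define

$$W=\sum_n\|y_n\|_2^2\ge1,\qquad b_j=W^{-1}\sum_n\mathbb E[y_ny_{n+j}]\in[0,1].$$

Then $b_0=1$ and $b_{-j}=b_j$. The variables $\ell_n=\varrho y_{n+1}-A_0y_n$ satisfy

$$W^{-1}\sum_n\mathbb E[\ell_n\ell_{n+j}]=A_0\varrho\,(2b_j-b_{j+1}-b_{j-1})+\kappa^2r^2b_j.$$

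For $0\le n<m$ we have $\ell_n=B\varrho^{-n}(L_n-\mathbb EL_n)$. The boundary term $\ell_{-1}=\varrho X_0$ is orthogonal to these, and the terms containing $\ell_m=-A_0y_m$ vanish in the limit. By (20), each interior term is at least

$$r^2\,\frac{\|y_n\|_2\|y_{n+j}\|_2}{W}\,\big(\Psi(c)-hc\big),\qquad c=c^1_{n,n+j}.$$

The fractions sum to at most one, and $\Psi(c)-hc$ is convex and vanishes at zero. By Jensen's inequality, every pointwise limit of the sequences $(b_j)$ therefore satisfies

$$\beta(D_j-D_{j-1})\ge H(b_j)\qquad(j\ge0),\tag{22}$$

where

$$D_j=b_j-b_{j+1},\qquad\beta=A_0\varrho/r^2\ge k/M^2,\qquad H(b)=\Psi(b)-(\kappa^2+h)b.$$

The function $H$ is convex, with $H(0)=0$, $0<H(1)\le\nu^2$ and $\int_0^1H=h_1/2$.

The case $j=0$ of (22) gives $D_0>0$. Suppose that $D_0,\dots,D_{n-1}>0$. Multiply (22) by $(D_j+D_{j-1})/2$ for $1\le j<n$ and by $D_{n-1}/2$ for $j=n$, and add. Since the trapezoidal rule overestimates the integral of a convex function,

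$$\frac\beta2D_nD_{n-1}\ge\int_{b_n}^1H+\frac\beta2D_0^2-\frac12H(1)D_0\ge\int_{b_n}^1H-\frac{h_1}8.$$

If $H(b_n)\ge0$, then (22) gives $D_n\ge D_{n-1}$. Otherwise $H\le0$ on $[0,b_n]$, so the right side above is at least $3h_1/8$, and $D_n\ge3h_1/(4\beta)$. All $D_n$ thus exceed a positive constant, which contradicts $b_n\ge0$. We conclude that

$$\inf_ns_n/\varrho^n>0,\tag{23}$$

and this completes (7).

We turn to the sensitivity. For a nonnegative array $v$, let $\mathcal Z[v]$ solve

$$\mathcal Z_{mn}=A_0^{m+n}+r^2\sum_{i<m,\,j<n}A_0^{m+n-2-i-j}\,v_{ij}\mathcal Z_{ij}.$$

Each $\mathcal Z_{mn}$ is a polynomial in the $v_{ij}$ with nonnegative coefficients. For a constant array $\bar v$, as in (9), $\mathcal Z_{nn}[\bar v]\le(A_0+r\sqrt{\bar v})^{2n}$.

Fix $0<\theta<1$. Equation (16) and its integral over $\theta$ read

$$\gamma_{mn}^\theta=\mathcal Z_{mn}[v^\theta],\qquad s_ms_nc_{mn}^\theta=\theta\,\mathcal Z_{mn}[\tilde v],\qquad\tilde v_{ij}=\frac{K_{ij}^\theta}{s_is_jc_{ij}^\theta}.$$

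For $c=c_{ij}^\theta$, let $x=\Psi(c)/c-1\in[0,M^2]$. The power series gives $\Psi'(c)\ge1+2x$. Hence, by (18) and (20),

$$\tilde v_{ij}\le(1+h)(1+x),\qquad v_{ij}^\theta\ge(1-h)(1+2x).$$

Choose $\alpha=\alpha(M)<1$ such that $1+x\le(1+2x)^\alpha$ on $[0,M^2]$. Then $\tilde v_{ij}\le(v_{ij}^\theta)^\alpha\bar v^{1-\alpha}$, where

$$\bar v=\Big(\frac{1+h}{1-h}\Big)^{1/(1-\alpha)}=1+o(a)<\kappa^2.$$

Hölder's inequality gives $s_n^2c_{nn}^\theta\le(\gamma_{nn}^\theta)^\alpha\mathcal Z_{nn}[\bar v]^{1-\alpha}$. Since $\gamma_{nn}^\theta$ is nondecreasing in $\theta$, it is at most $s_n^2/(1-\theta)$. With (23) we find, for some $\Lambda_1>0$,

$$c_{nn}^\theta\le\frac1{(1-\theta)^\alpha}\left(\frac{(A_0+r\sqrt{\bar v})^{2n}}{s_n^2}\right)^{1-\alpha}\le\frac{Ce^{-\Lambda_1n}}{1-\theta}.\tag{24}$$

To pass from values to ranks, we must exclude narrow peaks in the law of $X_n$. The variable $G_n=\int_0^1\Gamma_{nn}^\theta\,d\theta$ has mean $s_n^2$ and, by (17), standard deviation at most $s_n^2$. Let $E$ be an interval of length $\lambda s_n$. Applying (3) to $X_n$ and $\int_{-\infty}^{X_n}1_E$ gives

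$$\mathbb E[G_n1_E(X_n)]\le\lambda s_n^2.$$

For $d\le n$, iterating (16) shows that $G_n$ is at least $q^d$ times a sum of $k^d$ independent copies of $G_{n-d}$, where $q=(B\min_jw_j)^2$. Also $s_{n-d}\ge s_n$ by (21), because $\Psi(1)+h\le k$ for small $c_0$. By Chebyshev's inequality, $G_n\ge q^ds_n^2/2$ except with probability at most $4k^{-d}$. For $\lambda=(q/k)^d$ it follows that

$$\mathbb P(X_n\in E)\le6k^{-d}.$$

The moving average of $F_n$ over length $\lambda s_n$ therefore differs from $F_n$ by at most $6k^{-d}$, and its slope is at most $1/(\lambda s_n)$. By (3) and $\Gamma\ge0$,

$$R_n(\theta)\le C\big(k^{-d}+\lambda^{-2}c_{nn}^\theta\big).$$

Taking $d$ to be the integer part of a small multiple of $n$ and using (24) proves (8).

As an example, take the quadratic model $f(V)\propto(I-V)^2$. Here $g'(s)=1+\vartheta(2s-1)$, with $\vartheta=|\varepsilon|/(|\varepsilon|+2(I-V_0))$, and $\nu=2\vartheta$. As $k\to\infty$,

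$$\Psi'(c)\to1+\frac{2\vartheta^2}\pi\arcsin\frac c2.$$

At fixed coupling, (7) confines all limit points of $(\kappa_\pm^2-1)/\vartheta^2$ to the interval

$$\Big[\,1+\frac{3\sqrt3-8}\pi,\ \frac13+\frac{2\sqrt3-4}\pi\,\Big]\approx[0.108,\ 0.163].$$

The IF theory gives $0$ for this quantity, and a fixed operator gives $1/3$.

If instead $\varepsilon\to-\infty$ first, then $A_0\to0$ and $\vartheta\to1$. The closure (20) still holds, and $|s_{n+1}-r\sqrt{K_{nn}^1}|\le A_0s_n$. Letting $k\to\infty$ afterwards gives, uniformly in $n$,

$$\sqrt k\;\frac{s_{n+1}}{s_n}\to\Big(\frac43+\frac{2\sqrt3-4}\pi\Big)^{1/2}\approx1.078.$$

The contraction factor $k^{-1/2}$ at the speed limit of Ref. [5] thus acquires a constant that depends on the oscillator model.

Related equations have appeared in two other settings. For $A_0=0$, recursion (2) is a hierarchical sequence. The normal approximation theorem of Ref. [14] for such sequences requires a smooth combining function, whereas $L$ has kinks at every scale. The closure (20) has the form of the mean field theory of Sompolinsky, Crisanti, and Sommers for chaotic rate networks [15], and the summation after (22) is a discrete version of their energy integral. Their argument assumes stationary Gaussian statistics. Here approximate normality is proved at finite $k$, and time averaging replaces stationarity. Their decaying stationary solution suggests that the lower bound in (7) is asymptotically exact, but we have not proved this.

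We expect slower synchronization and loss of order whenever $\nu>0$. Our proofs leave open the parameters outside (II) and (III), such as small $k$ at intermediate coupling. They also do not address arbitrarily long times at fixed $N$.

Irregular firing in inhibitory networks of this type is generically stable against small perturbations [16]. The present results show a converse effect in the regular state. The maximal phase difference between two nearby trajectories never grows under (1), yet their spike sequences can become completely uncorrelated. The integrate-and-fire model, on which the existing theory of synchronization speed rests, cannot display this behavior.

---

[1] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002).

[2] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[3] M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008).

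[4] M. Timme, T. Geisel, and F. Wolf, Chaos **16**, 015108 (2006).

[5] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **92**, 074101 (2004).

[6] C. Grabow, S. Grosskinsky, and M. Timme, *Speed of complex network synchronization*, arXiv:1106.4337.

[7] A. J. Stam, Inform. Control **2**, 101 (1959).

[8] I. Benjamini, G. Kalai, and O. Schramm, Publ. Math. IHÉS **90**, 5 (1999).

[9] N. Keller, E. Mossel, and A. Sen, Ann. Inst. H. Poincaré Probab. Statist. **50**, 1121 (2014).

[10] E. Nelson, J. Funct. Anal. **12**, 211 (1973).

[11] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009).

[12] I. Nourdin and G. Peccati, Probab. Theory Relat. Fields **145**, 75 (2009).

[13] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981); J. M. Steele, Ann. Statist. **14**, 753 (1986).

[14] L. Goldstein, *Normal approximation for hierarchical structures*, arXiv:math/0503549.

[15] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

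[16] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008).
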